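# Tight Average-Stability Bounds for Stationary φ-mixing and β-mixing Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The stability bounds of Mohri and Rostamizadeh for mixing processes assume uniform stability: no training point may have much influence on the hypothesis. For independent data, the *average* influence of a training point controls the expected generalization gap equally well. Those authors suggested that weaker notions of stability might also improve the bounds for dependent data. This paper determines how far averaging can go.

We consider algorithms whose leave-one-out influences have $L_p$ average at most $\gamma$ on every sample. For $m$ points of a stationary $k$-dependent process, we prove that the worst-case expected gap is
$$\Theta_k\Big(\min\big\{1,\ \gamma\, m^{\frac1p-\frac1{p+p^2+\cdots+p^{k+1}}}\big\}\Big).$$
For example, an algorithm with average influence $O(1/\sqrt m)$ on every sample can have training error $0$ and test error $1$, almost surely, on a $1$-dependent Markov chain.

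We also construct φ-mixing processes for which the same phenomenon occurs with arbitrarily small mixing coefficients. Under any prescribed positive rate of φ-mixing or β-mixing, generalization is guaranteed if and only if $\gamma\le m^{-1/p+o(1)}$. We determine the resulting rates for exponential and algebraic mixing. For $p=1$, $\gamma=1/m$ and exponential mixing, the worst-case gap is $\exp(-\Theta(\sqrt{\log m}))$.

## 1. Introduction

A stability bound controls the generalization gap of an algorithm by the effect of individual training points on its output. Uniform stability requires this effect to be at most $\gamma$ for every point of every sample (Bousquet and Elisseeff, 2002). For i.i.d. data, its consequences are now known up to constant factors (Feldman and Vondrák, 2018, 2019; Bousquet et al., 2020; Nguyen-Cung and Nguyen, 2026; Dewasurendra, 2026). Many weaker notions restrict only the effect of a typical point (Devroye and Wagner, 1979; Kutin and Niyogi, 2002; Varma and Yoshida, 2021; Soloff et al., 2024).

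Mohri and Rostamizadeh (2010) extended uniform stability bounds to stationary mixing sequences. Their argument removes blocks of $b$ consecutive points, at a cost of $b\gamma$ each, and bounds the expected gap by $O(b\gamma+\beta(b))$. The expected gap therefore vanishes whenever $\gamma\to0$. In their conclusion, they propose weaker notions of stability as a route to better bounds. Later bounds for graph-dependent data (Zhang et al., 2019) and ψ-mixing data (Fu et al., 2023) still assume uniform stability. In their study of the jackknife for time series, Jiang et al. (2026) use an averaged notion, but impose it directly on blocks. To our knowledge, no sharp result was available for averaged single-point stability under dependence.

This paper gives lower bounds for that problem, together with matching upper bounds. We change only one thing in the definition of uniform stability: the maximum over the removed point becomes an $L_p$ average. The condition must still hold on every sample, and influence is still measured at the worst test point. Our lower bounds therefore apply to all weaker notions as well.

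For i.i.d. data, this change does not affect the expected gap. For dependent data it does. When $p=1$, the worst-case expected gaps are as follows, with the last two rows holding for both φ-mixing and β-mixing.

| Data | Stability | Worst-case expected gap |
|---|---|---|
| i.i.d. | $\gamma\le1$ | $\Theta(\gamma)$ |
| $k$-dependent | any $\gamma$ | $\Theta_k(\min\{1,\gamma m^{k/(k+1)}\})$ |
| mixing at rate $e^{-\kappa k}$ | $\gamma=1/m$ | $\exp(-2\sqrt{\kappa\log m}+O(\log\log m))$ |
| mixing at rate $k^{-r}$ | $(\log m)^{r+2}/m\le\gamma\le1$ | $\Theta_r\big((\log(\gamma m)/\log m)^r\big)$ |

Our proofs treat block removal as a question about *block sensitivity*. Kenyon and Kutin (2004) showed that a Boolean function of sensitivity $s$ has $O_q(s^q)$ disjoint sensitive blocks of size at most $q$. Tal (2016) extended this bound to bounded real functions and showed that it is nearly tight for them. For $p=1$, the exponent in our block lemma and the use of geometric weights to attain it go back to these works. We need a version for all $p$ that uses removals only.

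Two further steps give sharp generalization bounds. The upper bound uses a sequence of couplings that halves the length of the blocks to be removed. The φ-mixing lower bound uses a process whose redundancy cannot be detected from its past.

Section 2 gives the definitions. Section 3 proves the upper bounds and the lower bound for $k$-dependent processes. Section 4 presents the φ-mixing construction and applies it to prescribed mixing rates.

## 2. Preliminaries

We begin with the measures of dependence and then describe the learning scenario. All spaces are standard Borel, and the functions whose expectations we take are assumed measurable.

### 2.1 Mixing Definitions

**Definition 1.** For a stationary sequence $(Z_t)_{t\in\mathbb Z}$ and $k\ge1$, let
$$\beta(k)=\mathbb E\sup_F\big|\Pr[F\mid Z_{\le0}]-\Pr[F]\big|,\qquad \varphi(k)=\sup_{F,B}\big|\Pr[F\mid B]-\Pr[F]\big|,$$
where $F\in\sigma(Z_{\ge k})$, $B\in\sigma(Z_{\le0})$ and $\Pr[B]>0$. We set $\beta(0)=1$. The sequence is *$k$-dependent* if $Z_{\le0}$ and $Z_{\ge k+1}$ are independent.

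Both coefficients are nonincreasing, and $\beta(k)\le\varphi(k)$. The coefficient $\beta(k)$ is also the total variation distance between the law of $(Z_{\le0},Z_{\ge k})$ and the product of its marginals. We will use one result from coupling theory.

**Lemma 2 (Goldstein, 1979; see Thorisson, 2000, Chapter 4).** *Two random sequences $(X_1,\dots,X_n)$ and $(X'_1,\dots,X'_n)$ can be coupled so that, simultaneously for all $j$, $\Pr[X_{\ge j}\ne X'_{\ge j}]$ equals the total variation distance between the laws of $X_{\ge j}$ and $X'_{\ge j}$.*

The coupling is built explicitly from densities, so it can be chosen measurably when the two laws depend measurably on a parameter.

### 2.2 Learning Scenario

An algorithm maps a finite sample $S$ to a hypothesis $h_S$. It is *symmetric* if it ignores the order of the sample. Costs $c(h,z)$ lie in $[0,1]$. The generalization gap is
$$\Phi(S)=R(h_S)-\widehat R(h_S),\qquad R(h)=\mathbb E_z[c(h,z)],\qquad \widehat R(h)=\frac1{|S|}\sum_{z_i\in S}c(h,z_i),$$
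where $z$ is an independent point with the stationary marginal. In expectations and probabilities, $S=(Z_1,\dots,Z_m)$.

Mohri and Rostamizadeh (2010) also consider test points that depend on the sample. Both of our lower bounds hold unchanged if $R(h_S)$ is replaced by $\mathbb E[c(h_S,Z_t)\mid S]$ for any $t>m$.

For a set of indices $B$, let $S\setminus B$ be the sample with those points removed. We compare samples by the pseudometric
$$d(S,S')=\sup_z|c(h_S,z)-c(h_{S'},z)|.$$

**Definition 3.** Let $1\le p<\infty$ and $\gamma>0$. An algorithm is *$(\gamma,p)$-stable* at size $m$ if every sample $S$ with $m/2<|S|\le m$ satisfies
$$\Big(\frac1m\sum_{i=1}^{|S|}d(S,S\setminus i)^p\Big)^{1/p}\le\gamma .$$

Normalizing by $|S|$ instead of $m$ would change $\gamma$ by at most a factor of two. The limit $p=\infty$ is uniform stability under removal. With respect to $d$, the case $p=1$ is average sensitivity (Varma and Yoshida, 2021), and $p=2$ is mean-square stability (Soloff et al., 2024). By exchangeability, a symmetric $(\gamma,p)$-stable algorithm has hypothesis stability and pointwise hypothesis stability $\gamma$ (Bousquet and Elisseeff, 2002) under every i.i.d. distribution.

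Throughout the paper, we write
$$s=\gamma m^{1/p},\qquad \theta_q=\frac1{p+p^2+\cdots+p^q}.$$
Stability thus says that $\sum_i d(S,S\setminus i)^p\le s^p$. The exponents $\theta_q$ decrease, and they satisfy $\theta_q\le1/q$ and $\theta_{2q}\le\theta_q/2$.

The same scales appear in the upper and lower bounds. Given integers $K,q\ge1$, put $\varepsilon=K^{-\theta_q}$, $y_0=1$ and $y_j=\varepsilon^{-(p+\cdots+p^j)}$. Then
$$1=y_0\le y_1\le\cdots\le y_q=K,\qquad y_{j-1}^p=\varepsilon^py_j .\tag{1}$$

## 3. β-Mixing Generalization Bounds and Finite-Range Dependence

Definition 3 says that removing a random point is cheap. Once that point is gone, however, its neighbor is no longer a random point, and removing the neighbor may cost as much as $s$. A better way to remove a block is to begin removing many blocks at once, so that each step still has many candidates.

The first subsection analyzes this procedure, and the second derives generalization bounds from it. The third shows that the resulting exponent cannot be improved.

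### 3.1 Bound on Block Removal

In this subsection, the algorithm is $(\gamma,p)$-stable at size $m$, $S$ is any sample of size $m$, and $1\le q\le m/2$.

**Lemma 4.** *If $B_1,\dots,B_K$ are disjoint sets of $q$ indices each, then*
$$\frac1K\sum_{a=1}^K d(S,S\setminus B_a)\le4qsK^{-\theta_q}.$$

**Proof.** By Jensen's inequality, removing a point chosen uniformly among $M$ candidates has expected cost at most $sM^{-1/p}$, provided the current sample has more than $m/2$ points. This proves the case $q=1$. With the notation of (1), if $\varepsilon>1/2$, removing a block one point at a time costs at most $qs\le2qs\varepsilon$.

Assume now that $q\ge2$ and $\varepsilon\le1/2$. Then $y_{j-1}=\varepsilon y_j^{1/p}\le y_j/2$. Let $K_j=\lfloor y_j\rfloor$. We run stages $j=q,\dots,1$, with all blocks initially active. Stage $j$ starts with $K_j$ active blocks, each having $j$ points left. It selects $K_{j-1}$ of them successively, uniformly without replacement, and removes the first remaining point of each. Only the selected blocks stay active.

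At the end, exactly one block $B$ is empty, and $B$ is uniformly distributed. Let $T$ be the final sample. At most $\sum_{j<q}y_j<K\le m/2$ points have been removed, so stability applies at every step.

Each removal in stage $j$ has at least $K_j-K_{j-1}+1\ge y_j/2$ candidates. The expected cost of the stage is therefore at most
$$y_{j-1}\,s\,(y_j/2)^{-1/p}\le2s\varepsilon .$$
Hence $\mathbb E\,d(S,T)\le2qs\varepsilon$.

Conditionally on $B$, the other active blocks form uniformly random nested sets of sizes $K_j-1$. Thus $T$ can also be generated from $S\setminus B$, by running the procedure on the other blocks with $K_j-1$ in place of $K_j$. This run has fewer removals and the same lower bound on the number of candidates, and all its samples contain $T$. So $\mathbb E\,d(S\setminus B,T)\le2qs\varepsilon$ as well. The triangle inequality completes the proof. ∎

We will apply this bound to overlapping windows.

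**Lemma 5.** *Let $B_{t,q}=\{t,\dots,t+q-1\}$. For any weights $\lambda_t\in[0,1]$,*
$$\sum_{t=1}^{m-q+1}\lambda_t\,d(S,S\setminus B_{t,q})\le6qs\Big(\sum_t\lambda_t\Big)^{1-\theta_q}.$$

**Proof.** Suppose first that the weights are $0$ or $1$. Windows whose starting points agree modulo $q$ are disjoint. Apply Lemma 4 to each residue class, and use the concavity of $x^{1-\theta_q}$ together with $q^{\theta_q}\le q^{1/q}<3/2$. For general weights, apply this case to $\mathbf 1\{\xi\le\lambda_t\}$, with $\xi$ uniform on $[0,1]$, and use Jensen's inequality. ∎

### 3.2 Bounds on the Expected Gap

The first bound below combines Lemma 5 with the argument of Mohri and Rostamizadeh (2010). On a $k$-dependent process, it removes windows of $2k+1$ points, which gives a suboptimal exponent. The second bound needs windows of only $k+1$ points. Its individual steps are couplings of the kind used for concentration by Chazottes et al. (2007).

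**Theorem 6 (Average-Stability Bounds for β-Mixing Sequences).** *Let the algorithm be $(\gamma,p)$-stable at size $m$ and let the process be stationary. For all integers $1\le b\le m/4$ and $1\le w\le m/2$,*
$$|\mathbb E\Phi|\le24\,b\,s\,m^{-\theta_{2b-1}}+3\beta(b)+\frac{2b}m,\tag{2}$$
$$|\mathbb E\Phi|\le24\,w\,s\sum_{\ell=1}^w\ell\,\beta(\ell-1)^{1-\theta_\ell}m^{-\theta_\ell}+3w\beta(w).\tag{3}$$

**Proof.** For $b\le i\le m-b+1$, let $S_i$ be $S$ without the $2b-1$ points centered at $i$. The triple $(Z_{\le i-b},Z_i,Z_{\ge i+b})$ is within $2\beta(b)$ of an independent triple in total variation. Its outer pair is within $\beta(b)$ of an independent pair. So $(S_i,Z_i)$ is within $3\beta(b)$ of an independent pair, and
$$\big|\mathbb E[R(h_S)-c(h_S,Z_i)]\big|\le2\,\mathbb E\,d(S,S_i)+3\beta(b).$$
Each of the other $2b-2$ indices contributes at most $1$. Averaging over $i$ and using Lemma 5 gives (2).

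We prove (3) in three steps.

*Resampling at $t$.* Given $S$, construct $S'$ as follows. Keep $Z_1,\dots,Z_{t-1}$. Draw $Z'_t$ from the conditional law of $Z_t$ given these points, using fresh randomness. Then use Lemma 2 to couple the continuation $Z_{t+1},\dots,Z_m$ with a continuation drawn from the conditional law given $Z_1,\dots,Z_{t-1},Z'_t$. In the rest of the proof, $Z_{\le t}$ denotes $(Z_1,\dots,Z_t)$.

The sample $S'$ has the same law as $S$, and its conditional law given $Z_{\le t}$ depends only on $Z_{\le t-1}$. Let $\ell_t\in\{1,\dots,m-t+1\}$ be the least positive integer such that $S$ and $S'$ agree at all indices at least $t+\ell_t$. Comparing each of the two conditional laws with the unconditional one gives
$$\Pr[\ell_t>j]\le2\beta(j)\qquad(j\ge0).\tag{4}$$
Write $D_t=\mathbb E\,d(S,S')$.

*A backward sweep.* Fix $i$ and let $w'=\min(w,i)$. Starting from $S^0=S$, obtain $S^{j+1}$ by resampling $S^j$ at $t=i-j$, with fresh randomness, for $0\le j<w'$. Every $S^j$ has the law of $S$ and agrees with $S$ up to index $i-j$.

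We claim that the law of $S^j$ given $Z_{\le i}$ depends only on $Z_{\le i-j}$. This is trivial for $j=0$. Suppose it holds for $j$, and let $t=i-j$. Since $S^{j+1}$ is a randomized function of $S^j$, its law given $Z_{\le i}$ equals its law given $Z_{\le t}$. These are the first $t$ points of $S^j$, so by the resampling property that law depends only on $Z_{\le t-1}$. This proves the claim.

Thus $S^{w'}$ and $Z_i$ are conditionally independent given $Z_{\le i-w'}$. They are therefore within $\beta(w)$ of being independent, and exactly independent if $w'=i$. Since $\mathbb ER(h_{S^{w'}})=\mathbb ER(h_S)$,
$$\big|\mathbb E[R(h_S)-c(h_S,Z_i)]\big|\le\beta(w)+\sum_{t=i-w'+1}^iD_t .$$
Averaging over $i$ yields
$$|\mathbb E\Phi|\le\beta(w)+\frac wm\sum_{t=1}^mD_t .\tag{5}$$

*The cost of resampling.* If $\ell_t=\ell$, then $S\setminus B_{t,\ell}=S'\setminus B_{t,\ell}$, and so
$$d(S,S')\le d(S,S\setminus B_{t,\ell})+d(S',S'\setminus B_{t,\ell}).$$
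Apply Lemma 5 with $\lambda_t=\Pr[\ell_t=\ell\mid S]$. By (4) and Jensen's inequality,
$$\sum_t\mathbb E\big[\mathbf 1\{\ell_t=\ell\}\,d(S,S\setminus B_{t,\ell})\big]\le6\ell s\,\big(2m\beta(\ell-1)\big)^{1-\theta_\ell}.$$
The same bound holds with $S'$ in place of $S$. Indeed, write $\Pr[\ell_t=\ell\mid S']=g_t(S')$. Since $S'$ has the law of $S$, the $t$-th term equals $\mathbb E[g_t(S)\,d(S,S\setminus B_{t,\ell})]$, and we can take $\lambda_t=g_t(S)$.

On the event $\ell_t>w$ we use $d\le1$. Altogether,
$$\frac1m\sum_tD_t\le2\beta(w)+24s\sum_{\ell=1}^w\ell\,\beta(\ell-1)^{1-\theta_\ell}m^{-\theta_\ell}.$$
Substituting this into (5) proves (3). ∎

### 3.3 Lower Bound for $k$-Dependent Processes

The process in our first lower bound is the lag embedding of white noise. The algorithm memorizes the values it sees, but gradually switches off on samples in which many values are close to disappearing.

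Both of our constructions use hypotheses with values in $[0,1]$ and the cost $c(h,z)=1-h(z)$. This is the absolute loss, or the hinge loss, with label $1$.

**Theorem 7 (Lower Bound for Finite-Range Dependence).** *Let $q=k+1\le m$, let $(U_t)$ be i.i.d. uniform on $[0,1]$, and consider the $k$-dependent stationary Markov chain $Z_t=(U_t,\dots,U_{t+k})$. There is a symmetric algorithm, $(\gamma,p)$-stable at size $m$, for which almost surely*
$$\Phi(S)=\min\Big\{1,\ \frac{s\,m^{-\theta_q}}{6q^2}\Big\}.$$

**Proof.** Denote the right-hand side by $A$, and use the scales (1) with $K=m$. For any sample $S$ of points of $[0,1]^q$, let $\nu_S(u)$ be the number of its points that have $u$ as a coordinate. Define
$$W(S)=\sum_{u:\ 1\le\nu_S(u)<q}\frac1{y_{\nu_S(u)}},\qquad \chi(S)=\min\Big\{1,\Big(2-\frac{W(S)}{2q}\Big)_+\Big\}.$$
Set $h_S(z)=A\chi(S)$ if the last coordinate $u$ of $z$ has $\nu_S(u)\ge1$, and $h_S(z)=0$ otherwise.

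*Stability.* Let $S$ be any sample with at most $m$ points. Removing a point changes at most $q$ terms of $W$, each by at most $1$. If $W(S)\ge5q$, then $\chi$ vanishes on $S$ and on every $S\setminus i$, so all influences are zero.

Suppose that $W(S)<5q$. Say that a point has *type* $j$ if $j$ is the least value of $\nu_S$ among its coordinates. Consider the removal of a point $z_i$ of type $j$.

- If $j>q$, the hypothesis does not change.
- If $2\le j\le q$, no value disappears from the sample, and each affected term of $W$ changes by at most $1/y_{j-1}$. Hence $d(S,S\setminus i)\le A/y_{j-1}$.
- If $j=1$, then $d(S,S\setminus i)\le A=A/y_0$.

Let $M_j$ be the number of points of type $j$. A value with count $j$ accounts for at most $j$ such points, so $\sum_{j<q}M_j/y_j\le qW(S)\le5q^2$. Also $M_q/y_q\le1$. By (1),
$$\sum_id(S,S\setminus i)^p\le A^p\sum_{j=1}^q\frac{M_j}{y_{j-1}^p}=\Big(\frac A\varepsilon\Big)^p\sum_{j=1}^q\frac{M_j}{y_j}\le6q^2\Big(\frac A\varepsilon\Big)^p\le s^p .$$

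*The gap.* Almost surely, the $U_t$ are distinct. In $S=(Z_1,\dots,Z_m)$, all but $2(q-1)$ of the values present have count $q$. So $W(S)\le2q$ and $\chi(S)=1$, and every training point has cost $1-A$. The last coordinate of an independent point, or of any $Z_t$ with $t>m$, is almost surely new. Such a point has cost $1$. ∎

Taking $w=k+1$ in (3) gives the matching upper bound.

**Corollary 8.** *Let $q=k+1\le m/2$. The supremum $\Gamma$ of $|\mathbb E\Phi|$ over stationary $k$-dependent processes and $(\gamma,p)$-stable algorithms satisfies*
$$\min\Big\{1,\frac{\gamma\,m^{1/p-\theta_q}}{6q^2}\Big\}\le\Gamma\le\min\big\{1,\ 24q^3\,\gamma\,m^{1/p-\theta_q}\big\}.$$

The exponent $1/p-\theta_q$ is zero for independent data and positive for every $k\ge1$. It equals $k/(k+1)$ for $p=1$ and $(2^k-1)/(2^{k+1}-1)$ for $p=2$.

The algorithm need not be told the sample size. Take $A=1$, and use $K=n$ on samples of size $n$. Passing from $K=n$ to $K=n-1$ multiplies $W$ by a factor between $1$ and $n/(n-1)$, which changes $\chi$ by at most $2/(n-1)$. This single algorithm is $(O_q(m^{\theta_q-1/p}),p)$-stable at every size $m$. On the fixed process above, it has training error $0$ and test error $1$ for all $m\ge q$.

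## 4. φ-Mixing Lower Bounds and Applications

The process of Theorem 7 has $\varphi(j)=1$ for $j\le k$. This leaves open whether small mixing coefficients restore the i.i.d. behavior. Making the repetitions rare does not settle the question, because $\varphi$ conditions on the worst past, including one in which a repetition has already begun.

We instead place all the redundancy in a rare later point, called a *key*. The key contains an encrypted copy of the values that precede it. It can be decrypted from any subsample that does not miss $q$ consecutive points, while a gap of $q$ points makes it independent of everything before the gap. The encryption uses one-time pads, nested in the manner of Chaum's (1981) layered encryption.

### 4.1 The Process

Fix $m\ge2$, $n=\lfloor m/2\rfloor$, $1\le q\le n$ and $\eta\in(0,1]$. Let $N=n-q+1$, and define the windows $I_j=\{j,\dots,j+q-1\}$ for $1\le j\le N$. A *route* is a sequence $a=(a_1,\dots,a_N)$ with $a_j\in I_j$. Its nonempty prefixes are denoted $a_{\le j}$.

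Let $\mathbb T=\mathbb R/\mathbb Z$. For each $t\in\mathbb Z$, take the following variables, all independent:

- a value $U_t$, uniform on $\mathbb T$;
- a pad $P_t(v)$, uniform on $\mathbb T^n$, for each nonempty prefix $v$ of a route;
- a Bernoulli variable $J_t$ with mean $\eta/m$.

With $o=t-n-1$, the key at time $t$ is the finite array, indexed by routes,
$$C_t(a)=(U_{o+1},\dots,U_{o+n})+\sum_{j=1}^NP_{o+a_j}(a_{\le j}).\tag{6}$$
Set $Z_t=(U_t,P_t,C_t)$ if $J_t=1$, and $Z_t=(U_t,P_t,*)$ otherwise. This process is stationary. Each pad $P_\tau(v)$ occurs in only one array $C_t$, since $\tau$ and the last entry of $v$ determine $t$.

**Lemma 9.** *The process satisfies $\varphi(1)\le\eta$ and $\varphi(q+1)=0$.*

**Proof.** The past $Z_{\le0}$ is a function of the underlying variables at times at most $0$. Let $E$ be the event that $J_t=1$ for some $1\le t\le n$. It is independent of the past, and $\Pr[E]\le\eta$.

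For $F\in\sigma(Z_{\ge1})$, the event $F\setminus E$ depends only on variables at positive times. So for any past event $B$ of positive probability,
$$\big|\Pr[F\mid B]-\Pr[F]\big|=\big|\Pr[F\cap E\mid B]-\Pr[F\cap E]\big|\le\Pr[E]\le\eta .$$

For the second assertion, we change variables. Among the keys at times $t\ge q+1$, only those with $t\le n$ involve the past. For such a $t$, the window with index $j(t)=n+2-t\le N$ corresponds exactly to the times $1,\dots,q$. For every prefix $v$ of length $j(t)$, replace the pad $P_{o+v_{j(t)}}(v)$ by
$$(U_{o+1},\dots,U_{o+n})+\sum_{j\le j(t)}P_{o+v_j}(v_{\le j}).$$
Do this for all $q+1\le t\le n$. No pad is shared by two keys, so each replaced pad has been translated by a function of variables that are not replaced. The new variables therefore have the same product law as the old ones.

All replaced pads belong to times $1,\dots,q$. For $q+1\le t\le n$, each entry of $C_t$ is a new pad plus unchanged pads at positive times. For $t>n$, the key $C_t$ involves only unchanged variables at positive times. The variables $U_t,P_t,J_t$ with $t\ge q+1$ are unchanged as well. Thus $Z_{\ge q+1}$ is a function of the new variables at positive times, and it is independent of $Z_{\le0}$. ∎

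### 4.2 The Algorithm

The algorithm must be stable on every sample, including samples that admit many conflicting decryptions. It will score each possible decryption and use the margin between the two best scores.

A *record* is a tuple $V=(v_1,\dots,v_{n+1})$ of points with distinct values, in which $v_{n+1}$ carries the key computed from the values and pads of $v_1,\dots,v_n$ as in (6). Its *content* $u(V)\in\mathbb T^n$ is the vector of values of $v_1,\dots,v_n$.

Use the scales (1) with $K=m$. For a sample $S$ and a record $V$, let $\nu_j$ be the number of $l\in I_j$ such that $v_l$ appears in $S$. Define
$$\chi_V(S)=\mathbf 1\{v_{n+1}\in S\}\Big(1-\sum_{j:\ \nu_j<q}\frac1{y_{\nu_j}}\Big)_+ .$$
This score equals $1$ if $S$ contains the whole record. It equals $0$ if some $\nu_j=0$, and it cannot increase when a point is removed. Next, for $u\in\mathbb T^n$, let
$$\chi_u(S)=\max_{V:\,u(V)=u}\chi_V(S),\qquad \mu_u(S)=\Big(\chi_u(S)-\max_{u'\ne u}\chi_{u'}(S)\Big)_+ ,$$
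where an empty maximum is $0$. With $A=\min\{1,s\,m^{-\theta_q}/(6q)\}$, the algorithm returns
$$h_S(z)=A\max\{\mu_u(S):\text{the value of }z\text{ is a coordinate of }u\}.$$
The scores take finitely many values, so all maxima are attained. After identifying $\mathbb T$ with $[0,1)$, all these functions are semialgebraic, and hence Borel.

**Lemma 10.** *This algorithm is symmetric and $(\gamma,p)$-stable at size $m$.*

**Proof.** Symmetry is clear. Fix $S$ and $V$, and let $\delta_i=\chi_V(S)-\chi_V(S\setminus i)\ge0$. We first show that
$$\sum_i\delta_i^p\le3(q/\varepsilon)^p.\tag{7}$$
We may assume that $\chi_V(S)>0$. Then every $\nu_j\ge1$, and $\sum_{j=1}^N1/y_{\nu_j}\le1+N/m\le2$.

The score changes only when we remove the sole copy of some $v_l$. The case $l=n+1$ contributes at most $1$ to (7). For $l\le n$, at most $q$ windows contain $l$. Hölder's inequality and (1) give
$$\delta_i^p\le\Big(\sum_{j:\,l\in I_j}\frac1{y_{\nu_j-1}}\Big)^p\le\frac{q^{p-1}}{\varepsilon^p}\sum_{j:\,l\in I_j}\frac1{y_{\nu_j}} .$$
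Summing over $l$ counts each window at most $q$ times and gives at most $2(q/\varepsilon)^p$. This proves (7).

The scores $\chi_u$ cannot increase under removal either. They also satisfy (7), since the decrease of $\chi_u$ is at most that of a record attaining the maximum at $S$.

Let $u_1$ maximize $\chi_u(S)$, and let $u_2$ maximize it among $u\ne u_1$. Let $\delta_i^{(1)}$ and $\delta_i^{(2)}$ be the decreases of their scores when $z_i$ is removed. In the definition of $\mu_{u_1}$, the first term decreases by $\delta_i^{(1)}$ and the second by an amount in $[0,\delta_i^{(2)}]$. For $u\ne u_1$, we have $\mu_u(S)=0$ and
$$\mu_u(S\setminus i)\le\big(\chi_u(S)-\chi_{u_1}(S\setminus i)\big)_+\le\delta_i^{(1)}.$$
So every margin changes by at most $\max\{\delta_i^{(1)},\delta_i^{(2)}\}$. By (7),
$$\sum_id(S,S\setminus i)^p\le6(Aq/\varepsilon)^p\le s^p.\qquad∎$$

### 4.3 φ-Mixing Lower Bound

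It remains to show that the algorithm decrypts correctly on data from the process.

**Theorem 11 (Lower Bound for φ-Mixing Sequences).** *Let $1\le q\le m/2$ and $\eta\in(0,1]$. There are a stationary process with $\varphi(1)\le\eta$ and $\varphi(q+1)=0$, and a symmetric algorithm that is $(\gamma,p)$-stable at size $m$, such that $\Phi\ge0$ and*
$$\Pr\Big[\Phi(S)\ge\frac13\min\Big\{1,\frac{s\,m^{-\theta_q}}{6q}\Big\}\Big]\ge\frac\eta6 .$$

**Proof.** Take the process and algorithm above. At most one content has positive margin. So $h_S(z)=0$ unless the value of $z$ lies in a finite set determined by $S$. It follows that $R(h_S)=1$, for independent and for future test points alike. Hence $\Phi(S)=\frac1m\sum_ih_S(Z_i)\ge0$.

Let $G$ be the event that exactly one $t\in\{1,\dots,m\}$ has $J_t=1$, and that this $t$ exceeds $n$. Then
$$\Pr[G]=(m-n)\frac\eta m\Big(1-\frac\eta m\Big)^{m-1}\ge\frac\eta{2e}\ge\frac\eta6 .$$
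Almost surely on $G$, the tuple $(Z_{t-n},\dots,Z_t)$ is a record of score $1$. Let $u$ be its content.

Consider any record $V$ with positive score. Its last point must be $Z_t$. Every window of $V$ meets $S$, so there are a route $a$ and indices $\tau_1,\dots,\tau_N\in\{1,\dots,m\}$ with $v_{a_j}=Z_{\tau_j}$. Computing $C_t(a)$ from both records gives
$$u(V)=u+\sum_{j=1}^N\big[P_{o+a_j}(a_{\le j})-P_{\tau_j}(a_{\le j})\big].\tag{8}$$
Moreover, coordinate $a_1$ of $u(V)$ must equal $U_{\tau_1}$.

Fix $t,a,\tau$ with $\tau_j\ne o+a_j$ for some $j$. Pads from different summands of (8) are distinct, because their prefixes have different lengths. The right-hand side of (8) is therefore uniform on $\mathbb T^n$ and independent of all the values. Its coordinate $a_1$ equals $U_{\tau_1}$ with probability zero.

There are finitely many choices of $t,a,\tau$. So, almost surely on $G$, every record with positive score has content $u$. Then $\mu_u(S)=1$, and $\Phi(S)\ge An/m\ge A/3$. ∎

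### 4.4 Applications

A *mixing rate* is a nonincreasing sequence $\rho(k)\in(0,1]$ tending to zero. Let $\Gamma_\varphi(m,\gamma)$ be the supremum of $|\mathbb E\Phi|$ over $(\gamma,p)$-stable algorithms and stationary processes with $\varphi(k)\le\rho(k)$ for all $k\ge1$. Define $\Gamma_\beta(m,\gamma)$ in the same way with $\beta$ in place of $\varphi$.

Theorem 11 with $\eta=\rho(q)$ shows that, for every $1\le q\le m/2$,
$$\Gamma_\beta\ \ge\ \Gamma_\varphi\ \ge\ \frac{\rho(q)}{18}\min\Big\{1,\frac{s\,m^{-\theta_q}}{6q}\Big\}.\tag{9}$$
In what follows, $p$ and $\rho$ are fixed and $m\to\infty$.

#### 4.4.1 Arbitrary Mixing Rates

The amount of stability needed for generalization does not depend on the mixing rate.

**Corollary 12.** *For any mixing rate and any sequence $\gamma_m>0$, the following are equivalent:*

1. *$\Gamma_\varphi(m,\gamma_m)\to0$;*
2. *$\Gamma_\beta(m,\gamma_m)\to0$;*
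3. *$\mathbb E\Phi^2\to0$ uniformly over the algorithms and processes defining $\Gamma_\beta(m,\gamma_m)$;*
4. *$\gamma_m\le m^{-1/p+o(1)}$.*

**Proof.** Clearly 3 implies 2, and 2 implies 1. If 4 fails, then $s\ge m^\alpha$ along a subsequence, for some $\alpha>0$. Choose $q$ with $\theta_q<\alpha$. By (9), $\Gamma_\varphi\ge\rho(q)/18$ eventually along that subsequence. So 1 implies 4.

If 4 holds, then (2) gives $\limsup_m\Gamma_\beta\le3\rho(b)$ for every $b$. So 4 implies 2.

To obtain 3, we weight the cost by the gap itself, a device in the spirit of Feldman and Vondrák (2018). Given an algorithm and a process, consider a new algorithm whose cost at $z$ is $\frac12\big(1+\Phi(S)c(h_S,z)\big)\in[0,1]$. Its gap is $\Phi(S)^2/2$. Since
$$|\Phi(S)-\Phi(S\setminus i)|\le2d(S,S\setminus i)+1/|S|,$$
the new algorithm is $(\frac32\gamma_m+\frac1m,p)$-stable. Thus $\mathbb E\Phi^2\le2\Gamma_\beta(m,\frac32\gamma_m+\frac1m)$. The new stability coefficient also satisfies 4, so this bound tends to zero. ∎

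#### 4.4.2 Exponential Mixing

At the threshold, convergence is slower than every power of $m$, even when the dependence decays exponentially.

**Corollary 13.** *Let $\rho(k)=e^{-\kappa k}$ with $\kappa>0$, and let $\gamma=m^{-1/p}$. Both $\Gamma=\Gamma_\varphi$ and $\Gamma=\Gamma_\beta$ satisfy*
$$\log\frac1\Gamma=\begin{cases}2\sqrt{\kappa\log m}+O(\log\log m)&\text{if }p=1,\\[2pt] \dfrac{\kappa}{\log p}\log\log m+O(\log\log\log m)&\text{if }p>1.\end{cases}$$

**Proof.** Here $s=1$. Let $\Lambda$ be the minimum of $\kappa q+\theta_q\log m$ over integers $q\ge1$. For $p=1$, we have $\Lambda=2\sqrt{\kappa\log m}+O(1)$. For $p>1$, the inequalities $(1-1/p)p^{-q}\le\theta_q\le p^{-q}$ give $\Lambda=\kappa\log_p\log m+O(1)$.

Let $w=\lceil\Lambda/\kappa\rceil$. The minimizing $q$ is at most $w$, so (9) gives $\Gamma_\varphi\ge e^{-\Lambda}/(108w)$. Since $(\ell-1)(1-\theta_\ell)\ge\ell-2$, inequality (3) gives $\Gamma_\beta\le27e^{2\kappa}w^3e^{-\Lambda}$. Hence $\log(1/\Gamma)=\Lambda+O(\log\Lambda)$. ∎

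#### 4.4.3 Algebraic Mixing

For the algebraic rates studied by Mohri and Rostamizadeh (2010), our bounds agree up to constant factors.

**Corollary 14.** *Let $\rho(k)=k^{-r}$ with $r>0$, and suppose that $(\log m)^{r+2}\le s\le m^{1/p}$. With constants depending only on $p$ and $r$,*
$$\Gamma_\varphi\asymp\Gamma_\beta\asymp\begin{cases}\Big(\dfrac{\log s}{\log m}\Big)^r&\text{if }p=1,\\[8pt]\Big(\log\dfrac{\log m}{\log s}\Big)^{-r}&\text{if }p>1.\end{cases}$$

**Proof.** Let $Q$ be the least $q\ge1$ with $m^{\theta_q}\le s$. The stated rates are of order $Q^{-r}$, and $Q\le\log m$ for large $m$.

For the lower bound, take $q=2Q$ in (9). Then $s\,m^{-\theta_{2Q}}\ge\sqrt s\ge Q$, so $\Gamma_\varphi\ge(2Q)^{-r}/216$.

The upper bound is trivial if $Q\le4$. Otherwise, take $b=\lfloor(Q-1)/4\rfloor\ge Q/8$. Since $4b<Q$, we have $m^{\theta_{2b-1}}\ge m^{2\theta_{4b}}>s^2$. By (2),
$$\Gamma_\beta\le\frac{24b}s+3b^{-r}+\frac{2b}m=O(Q^{-r}).\qquad∎$$

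### 4.5 Discussion

A $(\gamma,p)$-stable algorithm is trivially uniformly stable with coefficient $s=\gamma m^{1/p}$. The argument of Mohri and Rostamizadeh therefore gives a vanishing expected gap when $s\to0$. Corollary 12 shows exactly how far this can be improved: the condition can be relaxed to $s\le m^{o(1)}$, and no further. For i.i.d. data, $\gamma\to0$ is enough.

These results describe what stability alone implies. The algorithms in the lower bounds are built for that purpose, and a particular algorithm may have further properties that give better guarantees. The process of Theorem 7 is fixed, whereas that of Theorem 11 depends on $m$. Our upper bounds determine the expected gap and the threshold for mean-square convergence. They do not determine the optimal tail bounds.

## 5. Conclusion

We determined the cost of replacing uniform stability by its $L_p$ average when the data are dependent. On $k$-dependent processes, the stability coefficient is multiplied by an explicit power of the sample size, and this power is exact. Under any positive φ-mixing or β-mixing rate, average stability guarantees generalization only when $\gamma\le m^{-1/p+o(1)}$.

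Beyond that threshold, a generalization bound for dependent data needs information that average single-point influences do not supply. Stability under the removal of a random window is one such assumption. Our constructions show that it does not follow from stability under the removal of a random point.

## References

O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

O. Bousquet, Y. Klochkov, and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. In *COLT*, 2020.

D. Chaum. Untraceable electronic mail, return addresses, and digital pseudonyms. *Communications of the ACM*, 24(2), 1981.

J.-R. Chazottes, P. Collet, C. Külske, and F. Redig. Concentration inequalities for random fields via coupling. *Probability Theory and Related Fields*, 137:201–225, 2007.

L. Devroye and T. Wagner. Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Transactions on Information Theory*, 25(2):202–207, 1979.

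P. Dewasurendra. The sharp tail of uniform stability. arXiv:2608.24098, 2026.

V. Feldman and J. Vondrák. Generalization bounds for uniformly stable algorithms. In *NeurIPS*, 2018.

V. Feldman and J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In *COLT*, 2019.

S. Fu, Y. Lei, Q. Cao, X. Tian, and D. Tao. Sharper bounds for uniformly stable algorithms with stationary mixing process. In *ICLR*, 2023.

S. Goldstein. Maximal coupling. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 46:193–204, 1979.

H. Jiang, R. F. Barber, A. Pananjady, and Y. Xie. Leave a window out: Modifying the jackknife for predictive inference in time series. arXiv:2605.30292, 2026.

C. Kenyon and S. Kutin. Sensitivity, block sensitivity, and ℓ-block sensitivity of Boolean functions. *Information and Computation*, 189(1):43–53, 2004.

S. Kutin and P. Niyogi. Almost-everywhere algorithmic stability and generalization error. In *UAI*, 2002.

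M. Mohri and A. Rostamizadeh. Stability bounds for stationary φ-mixing and β-mixing processes. *Journal of Machine Learning Research*, 11:789–814, 2010. arXiv:0811.1629.

T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.

J. A. Soloff, R. F. Barber, and R. Willett. Stability via resampling: Statistical problems beyond the real line. arXiv:2405.09511, 2024.

A. Tal. On the sensitivity conjecture. In *ICALP*, 2016. ECCC TR16-062.

H. Thorisson. *Coupling, Stationarity, and Regeneration*. Springer, 2000.

N. Varma and Y. Yoshida. Average sensitivity of graph algorithms. In *SODA*, 2021.

R. R. Zhang, X. Liu, Y. Wang, and L. Wang. McDiarmid-type inequalities for graph-dependent variables and stability bounds. In *NeurIPS*, 2019.
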